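# Optimal Projection Families for Compressed Bayesian Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed Bayesian tensor regression fits one model for each of several random projections of a tensor covariate and averages the models. We ask how many projections are needed before one of them retains a prescribed fraction of a low-rank signal, and which linear compression needs the fewest. For modes of size about $p$ and a compressed dimension between the orders $p^k$ and $p^{k+1}$, we determine the exponential growth rate of this number for every Tucker core. The optimum over all linear maps is attained by placing all projections that preserve $k$ modes in a single regression, with shared random matrices. For rank-one signals on $N$ modes of equal size, the rate is given by a binomial quantile, and mode-wise, tensor-wise and combined projections all need exponentially more models when $1\le k\le N-2$. At a fixed compression rate, a sharp determinant inequality gives non-asymptotic bounds that match to leading order and do not depend on $N$. These results determine the limiting posterior risk of model averaging.

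## 1 Introduction

Random projection makes Bayesian regression feasible when the covariates are too numerous to handle directly. A single projection may miss the signal, so Guhaniyogi and Dunson (2015) draw several and combine them by Bayesian model averaging (BMA). The procedure uses two resources: the dimension $q$ of each compressed model and the number $L$ of models.

Casarin, Craiu and Wang (2025) develop this approach for tensor covariates. Their generalized tensor random projection (GTRP) can compress modes separately, merge them, or preserve some of them. Their distance-preservation bounds favor tensor-wise projection, yet their experiments favor preserving modes. This raises a design question: *for a given $q$, which compression lets model averaging reach a given accuracy with the smallest $L$, and is it a GTRP?*

Existing theory addresses other criteria. Rakhshan and Rabusseau (2020) and Iwen et al. (2021) study the preservation of distances. Thanei et al. (2017) and Mazumder (2026) analyze equally weighted averages of compressed regressions. BMA favors the projections that happen to retain the most signal, so its accuracy is governed by a large-deviation probability.

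The closest tail bounds we know for such probabilities concern rank-one tensors and allow more general factors than the rotation-invariant ones used here. The inequality of Vershynin (2020) gives a lower bound on $\log L$ of order $p/N$. The inequalities of Bamberger et al. (2022) and the small-ball estimates of Hu and Paouris (2024) also have constants that deteriorate with $N$. None of them identifies the exponent or an optimal subspace. Related covering problems have been studied for unstructured vectors and subspaces (Dai et al., 2008). For products of vectors, Hayden et al. (2002) determine the analogous trade-off in quantum data compression, in the opposite limit of fixed $p$ and $N\to\infty$.

This paper makes four contributions: i) it determines the optimal exponent of $L$ over all linear compressions at vanishing compression rates, for every Tucker core; ii) it gives a single design that attains this exponent for all cores of a given size and all accuracy levels, and computes the exponent lost by GTRP; iii) it proves a sharp determinant inequality that settles the problem at fixed compression rates; iv) it derives the resulting posterior risk.

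Section 2 introduces the model and the projections. Section 3 states the results on the number of projections, and Section 4 those on the posterior. Section 5 gives numerical illustrations, and Section 6 concludes. Proofs are in the Appendix.

## 2 A Jointly Compressed Tensor Model

### 2.1 Preliminaries

We identify tensors in $\mathbb R^{p_1\times\cdots\times p_N}$, $N\ge2$, with vectors, so that
$$(A_1\otimes\cdots\otimes A_N)\mathcal X=\mathcal X\times_1A_1\cdots\times_NA_N .$$
For a set $S$ of modes let $p(S)=\prod_{m\in S}p_m$, and let $p(N)$ be the product over all modes. The symbol $\preceq$ denotes the positive semidefinite order. A *$D$-frame* is a matrix with $D$ orthonormal columns.

A unit tensor whose multilinear ranks are at most $D$ has the form
$$\mathcal B=(U_1\otimes\cdots\otimes U_N)\mathcal G,\tag{1}$$
where the $U_m$ are $D$-frames and $\mathcal G\in\mathbb R^{D\times\cdots\times D}$ is a unit core. For a nonempty set $\mathbb G$ of unit cores, $\mathbb B(\mathbb G)$ is the class of tensors (1) with $\mathcal G\in\mathbb G$. One such class is $\mathbb B_D$, the unit tensors of PARAFAC rank at most $D$. We call $\mathcal B$ *randomly oriented* if its core is fixed and the $U_m$ are independent uniform frames.

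### 2.2 Tensor random projection

A *compression of dimension $q$* is any linear map $\Phi$ from the tensor space to $\mathbb R^q$. Let $P_\Phi$ be the orthogonal projector onto its row space. The fraction of a unit tensor $\mathcal B$ that it retains is
$$\rho_\Phi(\mathcal B)=\|P_\Phi\mathcal B\|^2 .$$

**Definition 1.** A *GTRP* is a compression which, after reordering the modes, has the form $H_1\otimes\cdots\otimes H_R\otimes\mathcal H$ with factors of prescribed sizes. The matrices $H_m\in\mathbb R^{q_m\times p_m}$ are arbitrary and may be random. The tensor-wise factor $\mathcal H$ is either absent or acts on at least two modes. Its entries are independent draws from a fixed sub-Gaussian law with mean zero and variance one.

This includes the projections of Casarin et al. (2025) with any fixed sparsity parameter. Taking $H_m=I$ preserves mode $m$.

**Definition 2.** Let $H_m\in\mathbb R^{D\times p_m}$ be independent standard Gaussian matrices. The *joint projection of order $k$* is
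$$\mathcal X\longmapsto\big(\mathcal X\times_{m\notin S}H_m\big)_{|S|=k}.$$
Its dimension is $q^{(k)}=D^{N-k}\sum_{|S|=k}p(S)$.

Each block is a GTRP that preserves $k$ modes. The blocks share the matrices $H_m$ and enter the same regression.

**Example 1.** For $N=3$ and $k=D=1$, draw three random vectors and contract $\mathcal X$ with each pair of them. This produces $p_1+p_2+p_3$ regressors.

Maps of this shape with $k=1$ are known in tensor recovery as multi-way or leave-one-out measurements (Caiafa and Cichocki, 2015; Haselby et al., 2023). Zhang et al. (2020) use a data-driven version in regression. Our contribution is the optimality of Definition 2 for model averaging.

### 2.3 Model averaging

Suppose that
$$y_j=\langle\mathcal B_0,\mathcal X_j\rangle+\sigma_0\varepsilon_j,\qquad j=1,\dots,n,\tag{2}$$
where $\|\mathcal B_0\|=1$ and the covariates are centered with identity covariance. The excess prediction risk of a coefficient $\mathcal B$ is then $\mathcal R(\mathcal B)=\|\mathcal B-\mathcal B_0\|^2$.

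Model $\mathcal M_\ell$ regresses $y_j$ on $\Phi_\ell\mathcal X_j$, so its coefficient lies in the row space of $\Phi_\ell$. Whatever the priors and the sample size, every draw from the model-averaged posterior satisfies
$$\mathcal R(\mathcal B)\ge\mathcal R^*:=1-\max_{\ell\le L}\rho_{\Phi_\ell}(\mathcal B_0).\tag{3}$$
Section 4 shows that the posterior attains this bound asymptotically.

**Definition 3.** For $0<\rho<1$, let $L^*(\mathbb B,q,\rho)$ be the least $L$ for which some random family $\Phi_1,\dots,\Phi_L$ of compressions of dimension at most $q$ satisfies
$$\Pr\Big(\max_{\ell\le L}\rho_{\Phi_\ell}(\mathcal B)\ge\rho\Big)\ge\frac12\qquad\text{for every }\mathcal B\in\mathbb B .$$
Let $L^{\rm G}(\mathbb B,q,\rho)$ be the same quantity when every member must be a GTRP.

The members of a family may be dependent and of different types.

**Remark 1.** A known nonsingular covariance $\Sigma_1\otimes\cdots\otimes\Sigma_N$ can be removed by whitening each mode. Whitening preserves PARAFAC and multilinear ranks, so $L^*$ is unchanged for classes defined by these ranks.

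## 3 The Number of Projections

### 3.1 Notation and background

The results for vanishing compression rates use two assumptions.

**A.1** The quantities $N$, $D$, $\mathbb G$ and $\rho$ are fixed, $p\to\infty$, and $p_m/p\to c_m\in(0,\infty)$.

**A.2** For a fixed $k\in\{0,\dots,N-1\}$, we have $q\ge q^{(k)}$ and $q=o(p^{k+1})$.

Let $T=(T_1,\dots,T_N)$ be symmetric $D\times D$ matrices with $0\preceq T_m\prec I$. Define
$$J(T)=-\sum_{m=1}^Nc_m\log\det(I-T_m),\qquad w_S=\Big\langle\mathcal G,\ \mathcal G\times_{m\in S}(I-T_m)\times_{m\notin S}T_m\Big\rangle .$$
The $w_S$ are nonnegative and sum to one, so they form a probability distribution on sets of modes. Put
$$F_k(\mathcal G,T)=\sum_{|S|\le k}w_S,\qquad F^{\rm G}_k(\mathcal G,T)=\max_{|S|=k}\sum_{S'\subseteq S}w_{S'},$$
and
$$\Lambda_k(\mathcal G,\rho)=\min\{J(T):F_k(\mathcal G,T)\ge\rho\},\qquad\Lambda_k(\mathbb G,\rho)=\sup_{\mathcal G\in\mathbb G}\Lambda_k(\mathcal G,\rho).$$
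Define $\Lambda^{\rm G}_k$ in the same way from $F_k^{\rm G}$. The choice $T_m=\rho^{1/N}I$ is always feasible, and $J$ has compact sublevel sets. Hence the minima exist and the suprema are finite. The size of these optimization problems does not depend on $p$.

### 3.2 Vanishing compression rates

**Theorem 1 (Optimality of the joint projection).** *Assume A.1 and A.2.*

*(i) If $\mathcal B$ is randomly oriented with core $\mathcal G$, then uniformly over all compressions of dimension at most $q$,*
$$\Pr\big(\rho_\Phi(\mathcal B)\ge\rho\big)\le\exp\Big\{-\frac p2\Lambda_k(\mathcal G,\rho)+o(p)\Big\}.$$

*(ii) If $\Phi$ is the joint projection of order $k$, then uniformly over $\mathcal B\in\mathbb B(\mathbb G)$,*
$$\Pr\big(\rho_\Phi(\mathcal B)\ge\rho\big)\ge\exp\Big\{-\frac p2\Lambda_k(\mathbb G,\rho)-o(p)\Big\}.$$

*(iii) Consequently*
$$\log L^*(\mathbb B(\mathbb G),q,\rho)=\frac p2\Lambda_k(\mathbb G,\rho)+o(p),$$
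*and independent joint projections attain this value.*

The optimal design does not depend on the core or on $\rho$. The exponent is constant over the whole range in A.2. Enlarging the models from $q^{(k)}$ regressors to any dimension $o(p^{k+1})$ therefore saves only a subexponential factor in $L$.

**Theorem 2 (The best GTRP).** *Under A.1 and A.2, the bound in Theorem 1(i) holds with $\Lambda_k^{\rm G}$ in place of $\Lambda_k$ for every GTRP independent of $\mathcal B$. Moreover,*
$$\log L^{\rm G}(\mathbb B(\mathbb G),q,\rho)=\frac p2\Lambda^{\rm G}_k(\mathbb G,\rho)+o(p).$$
*This value is attained by using the blocks of independent joint projections as separate models.*

**Proposition 3.** *Let $c_1=\dots=c_N=1$.*

*(i) If $D=1$, then*
$$\Lambda_k=N\log\frac1s,\quad\text{where }\Pr\big(\mathrm{Bin}(N,s)\le k\big)=\rho,$$
*and*
$$\Lambda_k^{\rm G}=(N-k)\log\frac1{1-\rho^{1/(N-k)}} .$$
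*The two agree for $k\in\{0,N-1\}$. For $1\le k\le N-2$ and every $\rho\in(0,1)$, we have $\Lambda_k<\Lambda_k^{\rm G}$.*

*(ii) If $\mathbb G$ contains a core whose $N$ mode unfoldings all have rank $D$, then*
$$\liminf_{\rho\to1}\frac{\Lambda_k^{\rm G}(\mathbb G,\rho)}{\Lambda_k(\mathbb G,\rho)}\ge\frac{(k+1)(N-k)}N .$$

Preserving modes is thus the best choice within the GTRP class. For $1\le k\le N-2$, however, averaging over the choice of preserved modes needs exponentially more models than fitting those choices together. For $k$ near $N/2$ and high accuracy, the exponent itself is larger by a factor of at least about $N/4$.

### 3.3 Fixed compression rates

We now drop A.1 and A.2 and order the modes so that $p_1\le\dots\le p_N$. For a positive definite matrix $A$, let $\Delta(A)$ be the geometric mean of its eigenvalues.

For $D\le p_N$, consider the random unit tensor
$$\mathcal B=\sum_{d=1}^D\gamma_1^{(d)}\circ\cdots\circ\gamma_N^{(d)},\tag{4}$$
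whose margins are independent across modes and distributed as follows:

- The stacked vector $(\gamma_1^{(1)},\dots,\gamma_1^{(D)})$ is uniform on the unit sphere of $\mathbb R^{Dp_1}$.
- For $1<m<N$, the $\gamma_m^{(d)}$ are independent uniform unit vectors.
- The $\gamma_N^{(d)}$ form a uniform $D$-frame.

For $D=1$, this is a product of independent uniform unit vectors.

**Theorem 4 (Determinant inequality).** *For every positive definite $A$ on the tensor space, the tensor (4) satisfies*
$$\mathbb E\,\langle\mathcal B,A\mathcal B\rangle^{-Dp_1/2}\le\Delta(A)^{-Dp_1/2}.$$
*Equality holds whenever $A=A_1\otimes I\otimes\cdots\otimes I$.*

Write $\mathrm{kl}(r,\rho)=r\log\frac r\rho+(1-r)\log\frac{1-r}{1-\rho}$.

**Theorem 5.** *Let $D<q_1<p_1-D$, $r=q_1/p_1$ and $q=r\,p(N)$. For every $\rho\in(r,1)$,*
$$-\log2\ \le\ \log L^*(\mathbb B_D,q,\rho)-\frac{Dp_1}2\,\mathrm{kl}(r,\rho)\ \le\ 3D^2\log\frac{ep_1}D+\log2 .$$
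*The upper bound is achieved by independent Gaussian projections of the shortest mode alone. Any family of Gaussian tensor-wise projections needs*
$$\log L\ge\frac{p(N)}2\,\mathrm{kl}(r,\rho)-\log2 .$$

The bounds on $L^*$ involve neither $N$ nor the longer modes. They match to leading order when $D=o(p_1)$ with $r$ and $\rho$ fixed. They also match as $\rho\to1$ with all dimensions fixed.

## 4 Posterior Concentration

### 4.1 Notation and background

All dimensions may now depend on $n$. We make the following assumptions.

**A.3** In (2), the entries of the $\mathcal X_j$ and the errors $\varepsilon_j$ are independent standard normal variables, independent of $\mathcal B_0$ and the compressions. The scale $\sigma_0>0$ is fixed, and $q+\log L=o(n)$.

**A.4** The models have Gaussian likelihoods and equal prior weights. The error variance has a fixed inverse gamma prior, independent of the coefficient. For each fixed $\eta>0$, the prior of $\mathcal M_\ell$ gives mass $e^{-o(n)}$ to the ball of radius $\eta$ around $P_{\Phi_\ell}\mathcal B_0$, uniformly in $\ell$.

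The standard Gaussian prior on each row space satisfies A.4 when $q\log q=o(n)$, because the ball contains a cube of side $2\eta/\sqrt q$.

### 4.2 Posterior results

The next theorem is a version, for exponentially many models, of the classical behavior of misspecified posteriors (Berk, 1966).

**Theorem 6.** *Under A.3 and A.4,*
$$\mathbb E\big[\,|\mathcal R(\mathcal B)-\mathcal R^*|\ \big|\ \mathrm{data}\big]\to0\quad\text{in probability}.$$
*The posterior mean $\hat{\mathcal B}$ satisfies*
$$(\mathcal R^*)^2-o_P(1)\le\mathcal R(\hat{\mathcal B})\le\mathcal R^*+o_P(1).$$

**Corollary 7.** *Assume A.1–A.4 with $D=1$ and all $c_m=1$. Let $L=\lceil e^{\lambda p/2}\rceil$ for a fixed $\lambda>0$. With independent joint projections of order $k$, the posterior risk for any rank-one $\mathcal B_0$ concentrates at*
$$\Pr\big(\mathrm{Bin}(N,e^{-\lambda/N})>k\big).$$
*For a randomly oriented $\mathcal B_0$ independent of the family, this value minus $o_P(1)$ is a lower bound on $\mathcal R^*$ for every family of $L$ compressions of dimension at most $q$. For GTRP families,*
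$$\mathcal R^*\ge1-\big(1-e^{-\lambda/(N-k)}\big)^{N-k}-o_P(1).$$

## 5 Numerical Illustrations

All values in this section are evaluated from closed formulas.

### 5.1 Type of projection

The table considers rank-one signals with equal mode sizes and $\rho=1/2$. The last column is the limiting posterior risk of the best GTRP family, at the value of $L$ for which joint projections reach risk $0.5$.

| $N$ | $k$ | $\Lambda_k$ | $\Lambda_k^{\rm G}$ | Best GTRP risk |
|---|---|---|---|---|
| 3 | 1 | 2.079 | 2.456 | 0.582 |
| 5 | 2 | 3.466 | 4.735 | 0.679 |
| 7 | 3 | 4.852 | 7.353 | 0.756 |

Selection also matters for small $L$. Take a rank-one $20\times20$ coefficient, Gaussian projections, and a compression rate near the value $0.36$ used by Casarin et al. (2025).

| Projection | Law of $\rho_\Phi$ | Mean | Standard deviation |
|---|---|---|---|
| Tensor-wise, $q=144$ | $\mathrm{Beta}(72,128)$ | 0.36 | 0.034 |
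| Mode-wise, $12\times12$ | Product of two independent $\mathrm{Beta}(6,4)$ | 0.36 | 0.127 |
| One mode, $7\times20$ | $\mathrm{Beta}(3.5,6.5)$ | 0.35 | 0.144 |

The means nearly agree, but the structured projections vary about four times as much. Such variability harms distance preservation and helps a procedure that selects the best draw. This is consistent with the ordering in their simulations, although the low-rank prior may also contribute there.

### 5.2 Guidelines for implementation

For low-rank signals and isotropic covariates, the results suggest two rules. If a fixed proportion of the covariates can be kept, compress only the shortest mode. If only about $k$ modes can be kept whole, draw one small Gaussian matrix per mode and include every choice of $k$ preserved modes in the same regression.

## 6 Conclusion

We have determined the exponential number of projections that model averaging requires for low-rank tensor coefficients, together with designs that attain it. Even for the optimal design, this number grows exponentially in a mode size. Large problems therefore require projections guided by the response, or another way of combining models.

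The results do not give the exponent in the transition windows where $q$ is of order $p^k$, $1\le k\le N-1$, but smaller than $q^{(k)}$. There, monotonicity in $q$ only places it between $\Lambda_k$ and $\Lambda_{k-1}$. Nonseparable covariances also remain open.

## Appendix A Proofs of the results

We use three standard facts. In the first two, $U$ is a uniform $D$-frame in $\mathbb R^p$, $Q$ is a projector of rank $d\le p-D$, and $T=U^\top QU$. The same laws hold when $U$ is fixed and $Q$ is uniform.

**(F1)** If $d\ge1$, then $\det(I-T)$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{p-d-i+1}2,\frac d2\big)$ variables, $i=1,\dots,D$ (Anderson, 2003, Section 8.4).

**(F2)** If $d\ge D$, then $T$ has density proportional to
$$\det(T)^{(d-D-1)/2}\det(I-T)^{(p-d-D-1)/2}$$
on $0\prec T\prec I$ (Muirhead, 1982, Section 3.3).

**(F3)** Let an $n\times d$ matrix have independent, centered, isotropic sub-Gaussian rows. With probability at least $1-2e^{-t^2}$, all its singular values are within $C(\sqrt d+t)$ of $\sqrt n$. The constant $C$ depends only on the sub-Gaussian norm (Vershynin, 2018, Theorem 4.6.1).

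### A.1 Proof of Theorem 1

By A.2 we can fix a sequence $\delta\to0$ such that
$$q=o(\delta^Np^{k+1}).\tag{5}$$
Given projectors $Q_1,\dots,Q_N$ and a tensor (1), put $T_m=U_m^\top Q_mU_m$ and
$$\mathcal B_S=\mathcal B\times_{m\in S}(I-Q_m)\times_{m\notin S}Q_m .$$
The tensors $\mathcal B_S$ are mutually orthogonal, they sum to $\mathcal B$, and $\|\mathcal B_S\|^2=w_S$. Therefore
$$\Big\|\sum_{|S|\le k}\mathcal B_S\Big\|^2=F_k(\mathcal G,T).\tag{6}$$

**Lemma 1.** *Let the $U_m$ be independent uniform frames. Let each $Q_m$ be a projector of rank at most $\delta p_m$ that is a measurable function of $U_1,\dots,U_{m-1}$. For fixed $x\ge0$, uniformly over such projectors,*
$$\Pr(J(T)\ge x)\le e^{-px/2+o(p)}.$$

*Proof.* Put $t_m=((1-\delta)p_m-D-1)/2$. Condition on $U_1,\dots,U_{m-1}$ and suppose that $Q_m\ne0$. Each factor $\xi\sim\mathrm{Beta}(a,b)$ in (F1) has $a-t_m\ge1$, $a\le p_m/2$ and $b\le\delta p_m/2$. Also,
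$$bB(a,b)\ge b\int_0^\delta v^{b-1}(1-v)^{a}\,dv\ge\delta^b(1-\delta)^a .$$
Hence
$$\mathbb E\,\xi^{-t_m}=\frac{B(a-t_m,b)}{B(a,b)}\le\frac1{bB(a,b)}\le\big(\delta^{\delta}(1-\delta)\big)^{-p_m/2}=e^{o(p)} .$$
If $Q_m=0$, then $\det(I-T_m)=1$. Successive conditioning now gives
$$\mathbb E\prod_m\det(I-T_m)^{-t_m}\le e^{o(p)} .$$
Since $t_m=(1+o(1))c_mp/2$ and each $-\log\det(I-T_m)$ is nonnegative, Markov's inequality proves the lemma. ∎

*Proof of (i).* From an arbitrary compression we construct projectors to which Lemma 1 applies. The first step, conditioning on success, is a familiar device in converse proofs of coding theorems (Tyagi and Watanabe, 2020).

Write $P=P_\Phi$ and $\mathcal E=\{\|P\mathcal B\|^2\ge\rho\}$. We may assume $\Pr(\mathcal E)>0$. Let $\nu$ be the law of $(U_1,\dots,U_N)$ given $\mathcal E$, and set
$$\Sigma_m=\mathbb E_\nu\big[U_mU_m^\top\mid U_1,\dots,U_{m-1}\big].$$
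Choose a Borel version that is positive semidefinite with trace at most $D$ everywhere. Let $Q_m$ be the spectral projector of $\Sigma_m$ for the eigenvalues above $D/(\delta p_m)$. It has rank at most $\delta p_m$ and depends only on $U_1,\dots,U_{m-1}$.

Fix $S$. Let $W_m=(I-Q_m)U_m$ for $m\in S$, and $W_m=Q_mU_m$ otherwise. By the choice of $Q_m$ and the bound $U_mU_m^\top\preceq I$,
$$\mathbb E_\nu\big[W_mW_m^\top\mid U_1,\dots,U_{m-1}\big]\preceq\begin{cases}\dfrac D{\delta p_m}I,&m\in S,\\[4pt] I,&m\notin S.\end{cases}$$
We have $\mathcal B_S=(W_1\otimes\cdots\otimes W_N)\mathcal G$ and $\mathcal G\mathcal G^\top\preceq I$. Thus
$$\mathcal B_S\mathcal B_S^\top\preceq W_1W_1^\top\otimes\cdots\otimes W_NW_N^\top .$$
Take conditional expectations for $m=N,N-1,\dots,1$. At each step the earlier factors are measurable with respect to the conditioning variables, and tensoring with a positive semidefinite matrix preserves $\preceq$. It follows that
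$$\mathbb E_\nu\|P\mathcal B_S\|^2=\operatorname{tr}\big(P\,\mathbb E_\nu\mathcal B_S\mathcal B_S^\top\big)\le q\prod_{m\in S}\frac D{\delta p_m}.\tag{7}$$
By (5), the right side tends to zero when $|S|>k$, uniformly in $\Phi$.

On $\mathcal E$, identity (6) and the triangle inequality give
$$\sqrt\rho\le F_k(\mathcal G,T)^{1/2}+\sum_{|S|>k}\|P\mathcal B_S\| .$$
Fix $\rho'<\rho$. By (7) and Markov's inequality, $\nu(F_k\ge\rho')\ge1/2$ for all large $p$. Returning to the unconditioned law and applying Lemma 1,
$$\Pr(\mathcal E)\le2\Pr(F_k\ge\rho')\le2\Pr\big(J(T)\ge\Lambda_k(\mathcal G,\rho')\big)\le e^{-p\Lambda_k(\mathcal G,\rho')/2+o(p)} .$$
Finally, $\Lambda_k(\mathcal G,\rho')\uparrow\Lambda_k(\mathcal G,\rho)$ as $\rho'\uparrow\rho$, because $F_k$ is continuous and the sublevel sets of $J$ are compact.

*Proof of (ii).* Let $Q_m=P_{H_m}$, a uniform projector of rank $D$. The block indexed by $S$ projects $\mathcal B$ to $\sum_{S'\subseteq S}\mathcal B_{S'}$. The row space of $\Phi$ is the sum of the row spaces of its blocks, so $P_\Phi\mathcal B=\sum_{|S|\le k}\mathcal B_S$. By (6), $\rho_\Phi(\mathcal B)=F_k(\mathcal G,T)$.

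The $T_m$ are independent and follow (F2) with $d=D$. For $p_m\ge2D+1$, the normalizing integral is at most $\int_{0\prec T\prec I}\det(T)^{-1/2}dT<\infty$. Hence the density of $T_m$ is at least $c\det(I-T_m)^{p_m/2}$, where $c>0$ depends only on $D$.

Let $T^0$ attain $\Lambda_k(\mathcal G,\rho)$. For small $\epsilon>0$ put $T_m^\epsilon=T_m^0+\epsilon(I-T_m^0)$. Expanding the definition of $w_S$ shows that this change deletes each element of the random set $S$ independently with probability $\epsilon$. Therefore
$$F_k(\mathcal G,T^\epsilon)\ge\rho+\epsilon^N(1-\rho),\qquad J(T^\epsilon)\le\Lambda_k(\mathbb G,\rho)+O(\epsilon).\tag{8}$$
The eigenvalues of the $T^\epsilon_m$ lie in a compact subinterval of $(0,1)$ that does not depend on $\mathcal G$. Also, $F_k$ is Lipschitz in $T$, uniformly in $\mathcal G$. So there is a ball around $T^\epsilon$, with radius independent of $\mathcal G$ and $p$, on which $F_k\ge\rho$ and $J\le\Lambda_k(\mathbb G,\rho)+O(\epsilon)$. Integrate the density over this ball, let $p\to\infty$, and then let $\epsilon\to0$.

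*Proof of (iii).* A family satisfying Definition 3 also succeeds with probability at least $1/2$ for an independent randomly oriented tensor with any core in $\mathbb G$. The union bound and (i) give the lower bound. Conversely, if one draw succeeds with probability at least $\pi$, then $\lceil1/\pi\rceil$ independent draws succeed with probability at least $1-e^{-1}$. Part (ii) gives the upper bound. ∎

### A.2 Proof of Theorem 2

Let $\Phi$ be a GTRP of dimension at most $q$. If it has a tensor-wise factor, let $q'\times p'$ be the size of that factor.

Suppose first that this factor is present and $q'\le\delta p'$. We have $\rho_\Phi(\mathcal B)\le\|(I\otimes P_{\mathcal H})\mathcal B\|^2$. By the singular value decomposition of the corresponding unfolding, the right side is a convex combination of at most $D^N$ terms $\|P_{\mathcal H}v\|^2$. The unit vectors $v$ depend only on $\mathcal B$, and
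$$\|P_{\mathcal H}v\|\le\|\mathcal Hv\|/s_{\min}(\mathcal H^\top).$$
Apply (F3) to $\mathcal H^\top$ and to the column $\mathcal Hv$, with $t=\eta\sqrt{p'}$ for a small fixed $\eta$. For large $p$, all these ratios are below $\sqrt\rho$ except with probability $O(e^{-\eta^2p'})$. This probability is negligible, since $p'$ is at least of order $p^2$.

In the remaining case, let $S$ consist of the modes in the tensor-wise factor and the modes with $q_m>\delta p_m$. Then $q\ge\delta^Np(S)$, so (5) forces $|S|\le k$ for large $p$. Enlarge $S$ to size $k$. Put $Q_m=P_{H_m}$ for $m\notin S$ and $Q_m=0$ for $m\in S$. Then
$$\rho_\Phi(\mathcal B)\le\|\mathcal B\times_{m\notin S}Q_m\|^2=\sum_{S'\subseteq S}w_{S'}\le F_k^{\rm G}(\mathcal G,T).$$
Lemma 1, applied conditionally on $\Phi$, gives the probability bound. The union bound then gives the lower bound on $L^{\rm G}$.

For the upper bound, the best of the $\binom Nk$ blocks of a joint projection retains exactly $F_k^{\rm G}(\mathcal G,T)$. The deletion argument for (8) also applies to $F^{\rm G}_k$, so the proofs of Theorem 1(ii) and (iii) carry over. ∎

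### A.3 Proof of Proposition 3

*(i)* Put $s_m=1-T_m$. Under the weights $w_S$, the size $|S|$ is a sum of independent Bernoulli variables with means $s_m$, and $J=-\log\prod_ms_m$. We use a classical reliability comparison (Pledger and Proschan, 1971), whose short proof we include. If $Z$ is the sum over the modes other than $i$ and $j$, then
$$F_k=\Pr(Z\le k-2)+\Pr(Z=k-1)(1-s_is_j)+\Pr(Z=k)(1-s_i-s_j+s_is_j).$$
Let $g$ be the geometric mean of the $s_m$. If $s_i<g<s_j$, replace this pair by $(g,s_is_j/g)$. The product is unchanged and the sum strictly decreases. So $J$ is unchanged and $F_k$ does not decrease. After finitely many replacements all the $s_m$ are equal, which gives the formula for $\Lambda_k$.

The constraint for $\Lambda_k^{\rm G}$ is $\prod_{m\notin S}(1-s_m)\ge\rho$ for some $S$ of size $k$. This is the case $k=0$ on $N-k$ modes, which gives the second formula. Equality for $k\in\{0,N-1\}$ follows by substitution.

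Now let $1\le k\le N-2$. At the minimizer for $\Lambda^{\rm G}_k$, exactly $k$ of the $s_m$ equal one, the others lie in $(0,1)$, and $F_k=\rho$. Choose $s_i<1=s_j$. Then $\Pr(Z=k)>0$, so the replacement makes $F_k>\rho$ at the same cost. Slightly increasing a coordinate that is below one now lowers $J$ and keeps $F_k\ge\rho$.

*(ii)* Taking $T_m=(1-s)I$ gives $1-F_k\le\binom N{k+1}s^{k+1}$ for every core. Hence
$$\Lambda_k(\mathbb G,\rho)\le\frac{ND}{k+1}\log\frac1{1-\rho}+O(1).$$
Let $\mathcal G\in\mathbb G$ have unfoldings satisfying $G_{(m)}G_{(m)}^\top\succeq\kappa I$ with $\kappa>0$. If $\sum_{S'\subseteq S}w_{S'}\ge\rho$, then for every $m\notin S$,
$$1-\rho\ge\sum_{S'\ni m}w_{S'}=\operatorname{tr}\big((I-T_m)G_{(m)}G_{(m)}^\top\big)\ge\kappa\|I-T_m\|_{\rm op}.$$
Thus $\Lambda_k^{\rm G}(\mathbb G,\rho)\ge(N-k)D\log\frac\kappa{1-\rho}$. ∎

### A.4 Proof of Theorem 4

For $A$ acting on $\mathbb R^K\otimes\mathbb R^p$ and a matrix $V$ with $p$ rows, write
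$$A[V]=(I_K\otimes V)^\top A(I_K\otimes V).$$

**Lemma 2.** *Let $E$ and $C$ be real $K\times K$ matrices, with $C$ positive definite. There are $a_j\in\mathbb R$ and $b_j>0$ with $\prod_jb_j^2\ge\det C$ such that, for all real $t$,*
$$\det\big((tI+E)^\top(tI+E)+C\big)=\prod_{j=1}^K\big((t-a_j)^2+b_j^2\big).$$

*Proof.* For any complex square matrix $F$ and positive definite $C$, the Riccati equation $F^*X+XF-X^2+C=0$ has a Hermitian positive definite solution. This is the standard existence theorem for the controllable pair $(F,I)$ (Lancaster and Rodman, 1995). Taking $F=iE$ gives
$$C=X^2+i(E^\top X-XE).$$
Put $Y=X-iE$. Direct expansion shows that
$$(tI+E)^\top(tI+E)+C=(tI+iY)^*(tI+iY),\qquad Y^*X+XY=X^2+C .$$
The first identity gives the factorization, where $b_j+ia_j$ are the eigenvalues of $Y$.

Set $\tilde Y=X^{1/2}YX^{-1/2}$ and $\tilde C=X^{-1/2}CX^{-1/2}$. The second identity becomes $\tilde Y+\tilde Y^*=X+\tilde C$. In an orthonormal basis that makes $\tilde Y$ triangular,
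$$2b_j=X_{jj}+\tilde C_{jj}\ge2(X_{jj}\tilde C_{jj})^{1/2}.$$
Hadamard's inequality then gives $\prod_jb_j^2\ge\det X\det\tilde C=\det C$. ∎

**Lemma 3.** *Let $M$ be positive definite on $\mathbb R^K\otimes\mathbb R^2$. Put $h(w)=\det(M[w])^{1/K}$ and $\mu=\det(M)^{1/K}$. If $w$ is uniform on the unit circle and $s>1/2$, then*
$$\mathbb E\,h(w)^{-s}\le\mu^{1/2-s}\,\mathbb E\,h(w)^{s-1}.$$

*Proof.* Let $M_{ij}$ be the blocks of $M$ in an orthonormal basis $(u,v)$ of $\mathbb R^2$. Then
$$M[tu+v]=M_{11}^{1/2}\big((tI+E)^\top(tI+E)+C\big)M_{11}^{1/2},$$
where
$$E=M_{11}^{-1/2}M_{12}M_{11}^{-1/2},\qquad C=M_{11}^{-1/2}\big(M_{22}-M_{21}M_{11}^{-1}M_{12}\big)M_{11}^{-1/2}.$$
In particular, $\det(C)^{1/K}=\mu/h(u)^2$. Let $c_s=\int_{\mathbb R}(1+t^2)^{-s}dt$. Lemma 2 and Hölder's inequality with $K$ factors give
$$\int_{\mathbb R}h(tu+v)^{-s}dt\le c_s\,h(u)^{-s}\prod_jb_j^{(1-2s)/K}\le c_s\,\mu^{1/2-s}h(u)^{s-1}.$$
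Average over rotations of $(u,v)$. Since $h$ is homogeneous of degree two, the left side becomes $c_s\,\mathbb E\,h(w)^{-s}$. ∎

For $K=1$, the next lemma is an identity of Furstenberg and Tzkoni (1971). The proof adapts the reduction to plane rotations of Gindikin and Karpelevich (1962), with Lemma 3 in place of an exact integral.

**Lemma 4.** *If $A$ is positive definite on $\mathbb R^K\otimes\mathbb R^p$ and $V$ is a uniform $D$-frame in $\mathbb R^p$, then*
$$\mathbb E\,\Delta(A[V])^{-Dp/2}\le\Delta(A)^{-Dp/2}.$$

*Proof.* Let $g_1,\dots,g_p$ be a uniform orthonormal basis. Put $f_0=1$ and
$$f_j=\det(A[g_1,\dots,g_j])^{1/K},\qquad d_j=f_j/f_{j-1},\qquad\Psi(\alpha)=\mathbb E\prod_{j=1}^pd_j^{-\alpha_j}.$$
Rotating $(g_j,g_{j+1})$ in their plane preserves the law of the basis and changes only $f_j$. Let $M$ be the Schur complement of the first $j-1$ blocks in $A[g_1,\dots,g_{j+1}]$. After $g_j$ is rotated to $w_1g_j+w_2g_{j+1}$, we have $d_j=h(w)$ and $d_{j+1}=\mu/h(w)$. Lemma 3 with $s=\alpha_j-\alpha_{j+1}$ therefore gives
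$$\Psi(\dots,\alpha_j,\alpha_{j+1},\dots)\le\Psi\big(\dots,\alpha_{j+1}+\tfrac12,\alpha_j-\tfrac12,\dots\big)\quad\text{if }\alpha_j-\alpha_{j+1}>\tfrac12.\tag{9}$$

Start with $D$ exponents equal to $p/2$, followed by $p-D$ zeros. Move the zeros, one at a time, to the left of those $D$ entries. After $j<D$ exchanges, the $i$th zero has become $j/2$. Its left neighbor then equals $(p-i+1)/2\ge(D+1)/2$, so (9) applies at every step. At the end all the exponents equal $D/2$. Hence $\mathbb Ef_D^{-p/2}\le f_p^{-D/2}$, which is the claim. ∎

*Proof of Theorem 4.* Let $\mathcal V_N$ be the whole tensor space and $\mathcal V_0$ the span of $\mathcal B$. For $1\le m<N$, let
$$\mathcal V_m=\bigoplus_{d=1}^D\ \mathbb R^{p_1\times\cdots\times p_m}\circ\gamma_{m+1}^{(d)}\circ\cdots\circ\gamma_N^{(d)} .$$
The summands are orthogonal because the $\gamma_N^{(d)}$ are orthonormal. Let $A^{(m)}$ be the restriction of the quadratic form $A$ to $\mathcal V_m$. We claim that
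$$\mathbb E_m\,\Delta(A^{(m-1)})^{-Dp_m/2}\le\Delta(A^{(m)})^{-Dp_m/2},\tag{10}$$
where $\mathbb E_m$ integrates over the margins of mode $m$.

For $m=N$ this is Lemma 4. For $m=1$ it is Lemma 4 with $K=1$ and a single unit vector in $\mathbb R^{Dp_1}$.

For $1<m<N$, view $A^{(m)}$ as a $D\times D$ block matrix. Let $C_1,\dots,C_D$ be the diagonal blocks of its block $LDL^\top$ factorization, so that $\Delta(A^{(m)})^D=\prod_d\Delta(C_d)$. The value $x^\top C_dx$ is the minimum of the form over vectors whose $d$th block is $x$ and whose later blocks vanish. Passing to $\mathcal V_{m-1}$ restricts the earlier blocks, which can only increase this minimum. So the $d$th diagonal block in the factorization of $A^{(m-1)}$ dominates $C_d[\gamma_m^{(d)}]$, and
$$\Delta(A^{(m-1)})^D\ge\prod_{d=1}^D\Delta\big(C_d[\gamma_m^{(d)}]\big).$$
The $\gamma_m^{(d)}$ are independent. Applying Lemma 4 to each factor, with a single unit vector, proves (10).

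Since $p_1\le p_m$, Jensen's inequality allows us to replace $p_m$ by $p_1$ in (10). Chaining these inequalities over $m$ proves the bound.

If $A=A_1\otimes I\otimes\cdots\otimes I$, then $A^{(1)}=I_D\otimes A_1$, so $\Delta(A^{(1)})=\Delta(A)$. For $u$ uniform on the unit sphere of $\mathbb R^d$, the Gaussian integral in polar coordinates gives $\mathbb E(u^\top Mu)^{-d/2}=\det(M)^{-1/2}$. This proves equality. ∎

### A.5 Proof of Theorem 5

*Lower bounds.* Enlarging the row space if necessary, assume that $P=P_\Phi$ has rank $q$. Put
$$A=\frac r\rho P+\frac{1-r}{1-\rho}(I-P).$$
Then $\log\Delta(A)=\mathrm{kl}(r,\rho)$. Since $\rho>r$, the event $\|P\mathcal B\|^2\ge\rho$ implies $\langle\mathcal B,A\mathcal B\rangle\le1$. For the tensor (4), Theorem 4 and Markov's inequality give
$$\Pr\big(\rho_\Phi(\mathcal B)\ge\rho\big)\le\exp\Big\{-\frac{Dp_1}2\mathrm{kl}(r,\rho)\Big\}.$$
The union bound gives the lower bound on $L^*$.

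For a Gaussian tensor-wise projection, we may equivalently fix $P$ and take $\mathcal B$ uniform on the whole unit sphere. Lemma 4 with $K=D=1$ then gives the same bound with $p(N)$ in place of $Dp_1$.

*Upper bound.* The mode-1 fibers of any $\mathcal B\in\mathbb B_D$ lie in the span of a $D$-frame $U$. Compress mode 1 by a Gaussian matrix $H_1$ with $q_1$ rows, and put $T=U^\top P_{H_1}U$. Then $\rho_\Phi(\mathcal B)\ge\lambda_{\min}(T)$.

Let $a=q_1/2$, $b=(p_1-q_1)/2$ and $c=(D+1)/2$, so that $a,b\ge c$. Define
$$\phi(x,y)=-\log\max_{0\le t\le1}t^x(1-t)^y .$$
By (F2), $T$ has unnormalized density $\det(T)^{a-c}\det(I-T)^{b-c}$, which is at most $e^{-D\phi(a-c,b-c)}$.

For $0<\eta\le1$, consider the set $\rho I\preceq T\preceq(\rho+\eta(1-\rho))I$. It occupies a fraction $(\eta(1-\rho))^{Dc}$ of the volume of $\{0\preceq T\preceq I\}$. On this set the unnormalized density is at least $\rho^{Da}((1-\rho)(1-\eta))^{D(b-c)}$. Optimizing over $\eta$ gives
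$$\frac1D\log\Pr(T\succeq\rho I)\ge a\log\rho+b\log(1-\rho)+\phi(a-c,b-c)-\phi(c,b-c).$$
The function $\phi$ is symmetric and concave, and it vanishes on the axes. It is therefore subadditive in each variable, so
$$\phi(a-c,b-c)\ge\phi(a,b)-\phi(c,b)-\phi(c,a-c).$$
We also have
$$a\log\rho+b\log(1-\rho)+\phi(a,b)=-\frac{p_1}2\mathrm{kl}(r,\rho),\qquad\phi(c,y)\le c\log\frac{e(c+y)}c .$$
In each of the three error terms, $c+y\le p_1/2$. Since $D/2\le c\le D$,
$$\log\Pr(T\succeq\rho I)\ge-\frac{Dp_1}2\mathrm{kl}(r,\rho)-3D^2\log\frac{ep_1}D .$$
If $\pi$ denotes this probability, then $\lceil1/\pi\rceil\le2/\pi$ independent draws suffice. ∎

### A.6 Proofs of Theorem 6 and Corollary 7

Condition on $\mathcal B_0$ and the compressions. Let $Z$ be the standard Gaussian matrix with rows $(\mathcal X_j,\varepsilon_j)$. The residual vector of a coefficient $\mathcal B$ is $Z(\mathcal B_0-\mathcal B,\sigma_0)$. Within one model, the vectors $(\mathcal B_0-\mathcal B,\sigma_0)$ lie in a fixed subspace of dimension at most $q+2$.

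Apply (F3) to each of these subspaces with $\log L\ll t^2\ll n$ and $t\to\infty$. With probability tending to one, the residual sum of squares satisfies
$$\mathrm{RSS}(\mathcal B)=n(1+o(1))\big(\sigma_0^2+\mathcal R(\mathcal B)\big),$$
uniformly over all coefficients in all models.

Integrating out an $\mathcal{IG}(a_\sigma,b_\sigma)$ variance leaves a likelihood proportional to $(b_\sigma+\mathrm{RSS}/2)^{-n'}$, where $n'=a_\sigma+n/2$. Up to a common constant, this equals $e^{o(n)}(\sigma_0^2+\mathcal R(\mathcal B))^{-n'}$.

Fix $\epsilon>0$. In a best model, the ball of radius $\sqrt{\epsilon/2}$ around the projection of $\mathcal B_0$ has risk at most $\mathcal R^*+\epsilon/2$, by Pythagoras' theorem. Its overall prior mass is $e^{-o(n)}$ by A.3 and A.4. Therefore
$$\mathbb E\big[\mathcal R\,\mathbf 1\{\mathcal R>\mathcal R^*+\epsilon\}\mid\mathrm{data}\big]\le e^{o(n)}\,\frac{(\sigma_0^2+\mathcal R^*+\epsilon)^{1-n'}}{(\sigma_0^2+\mathcal R^*+\epsilon/2)^{-n'}}\to0 .$$
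Together with (3), this proves the first claim. Jensen's inequality gives the upper bound for $\hat{\mathcal B}$.

For $\mathcal B$ in model $\ell$, we have $\|\mathcal B-P_{\Phi_\ell}\mathcal B_0\|^2\le\mathcal R(\mathcal B)-\mathcal R^*$. Hence
$$\langle\mathcal B_0-\mathcal B,\mathcal B_0\rangle\ge\mathcal R^*-\big(\mathcal R(\mathcal B)-\mathcal R^*\big)^{1/2}.$$
Taking posterior expectations gives $\|\mathcal B_0-\hat{\mathcal B}\|\ge\mathcal R^*-o_P(1)$, which completes the proof of Theorem 6.

For Corollary 7, Proposition 3 shows that $\Lambda_k$ is continuous and strictly increasing in $\rho$, with inverse
$$\rho_\lambda=\Pr\big(\mathrm{Bin}(N,e^{-\lambda/N})\le k\big).$$
Theorem 1(i) and the union bound give $\max_\ell\rho_{\Phi_\ell}(\mathcal B_0)\le\rho_\lambda+o_P(1)$ for every family and a randomly oriented $\mathcal B_0$. For joint projections, rotation invariance extends this bound to each fixed $\mathcal B_0$, and Theorem 1(ii) with independence gives the reverse inequality. Theorem 6 then identifies the posterior risk. The bound for GTRP families follows in the same way from Theorem 2. ∎

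## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Bamberger, S., Krahmer, F. and Ward, R. (2022). The Hanson–Wright inequality for random tensors. *Sampling Theory, Signal Processing, and Data Analysis* 20.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37.

Caiafa, C. F. and Cichocki, A. (2015). Stable, robust, and super fast reconstruction of tensors using multi-way projections. *IEEE Transactions on Signal Processing* 63.

Casarin, R., Craiu, R. and Wang, Q. (2025). Compressed Bayesian tensor regression. arXiv:2510.01861.

Dai, W., Liu, Y. and Rider, B. (2008). Quantization bounds on Grassmann manifolds and applications to MIMO communications. *IEEE Transactions on Information Theory* 54.

Furstenberg, H. and Tzkoni, I. (1971). Spherical functions and integral geometry. *Israel Journal of Mathematics* 10.

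Gindikin, S. G. and Karpelevich, F. I. (1962). Plancherel measure for symmetric Riemannian spaces of non-positive curvature. *Doklady Akademii Nauk SSSR* 145.

Guhaniyogi, R. and Dunson, D. B. (2015). Bayesian compressed regression. *Journal of the American Statistical Association* 110.

Haselby, C., Iwen, M. A., Needell, D., Rebrova, E. and Swartworth, W. (2023). Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements. arXiv:2308.13709.

Hayden, P., Jozsa, R. and Winter, A. (2002). Trading quantum for classical resources in quantum data compression. *Journal of Mathematical Physics* 43.

Hu, X. and Paouris, G. (2024). Small ball probabilities for simple random tensors. arXiv:2403.20192.

Iwen, M. A., Needell, D., Rebrova, E. and Zare, A. (2021). Lower memory oblivious (tensor) subspace embeddings with fewer random bits: modewise methods for least squares. *SIAM Journal on Matrix Analysis and Applications* 42.

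Lancaster, P. and Rodman, L. (1995). *Algebraic Riccati Equations*. Oxford University Press.

Mazumder, A. (2026). Response-guided screening and sketching for regression on CP-structured tensor covariates. arXiv:2612.08028.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In *Optimizing Methods in Statistics*. Academic Press.

Rakhshan, B. T. and Rabusseau, G. (2020). Tensorized random projections. arXiv:2003.05101.

Thanei, G.-A., Heinze, C. and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

Tyagi, H. and Watanabe, S. (2020). Strong converse using change of measure arguments. *IEEE Transactions on Information Theory* 66.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

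Vershynin, R. (2020). Concentration inequalities for random tensors. *Bernoulli* 26.

Zhang, A., Luo, Y., Raskutti, G. and Yuan, M. (2020). ISLET: fast and optimal low-rank tensor regression via importance sketching. *SIAM Journal on Mathematics of Data Science* 2.
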